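\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathds{1}_{\omega}}
\newcommand{\fast}{\rightsquigarrow}

\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}{\textsc{Definition}}
\newtheorem{cond}{\textsc{Condition}}
\newtheorem{remark}{\textsc{Remark}}[section]

\title{\bf Minimal time problem for second-order crowd models\\ with singular repulsion and a localized force field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimal time to steer a finite crowd of interacting agents by a force field acting in a fixed, arbitrarily small, connected open set. The agents obey Newton's law in a bounded room with repelling walls, in dimension at least two. They repel each other by a monotone force that is not integrable at contact. No bound on the control is prescribed.

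Suppose that, without control, at least one agent reaches the control set forward in time from the initial state, and at least one backward in time from the target. The infimum time for exact control of all positions and velocities is then the sum of the two first entrance times. This holds for all such data in boxes and rational polygons, and for almost all of them in smooth or polyhedral convex rooms. We also treat approximate controllability and the small-time cost, and show that non-integrability cannot be dropped.
\end{abstract}

\section{Introduction}

Pedestrians in a hall, robots in a warehouse and particles in a trap are groups of agents that one may wish to bring to a prescribed configuration. An operator can seldom address each of them. More often, the operator creates a field in a small region $\omega$, felt by whoever passes there. One then asks which configurations can be reached, and how fast.

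Duprez, Morancey and Rossi answered these questions for agents that do not interact \cite{DMR,DMR19,DMR20}. In \cite{DMR}, each of $n$ indistinguishable agents follows $\dot x=v(x)+\one u(x,t)$. All agents are assumed to enter $\omega$, at times $t^0_1\leqslant\dots\leqslant t^0_n$, and all target positions to enter it backward, at times $t^1_1\geqslant\dots\geqslant t^1_n$. The infimum time is then
\begin{equation}\label{eq:DMR}
\max_i\,(t^0_i+t^1_i).
\end{equation}
These authors regard this as a preparation for the case of interacting agents, which they leave open. The difficulty is that an action inside $\omega$ also disturbs the agents outside $\omega$, on which the control cannot act. Pogodaev and Rossi \cite{PR} obtained a local stabilization result for nonlocal continuity equations, assuming again that the whole crowd crosses $\omega$. We know of no published expression of the minimal time for an interacting discrete crowd with a localized control.

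We give such an expression for second-order models. The positions $X=(x_1,\dots,x_n)$ lie in a room $\Omega\subset\R^d$, $d\geqslant2$, the velocities are $V=(v_1,\dots,v_n)$, and
\begin{equation}\label{eq:sys}
\left\{\begin{array}{l}
\dot x_i=v_i,\qquad \dot v_i=G_i(X,V)+\one(x_i)\,u(x_i,t),\\[1mm]
\displaystyle G_i(X,V):=F_i(X,V)-\nabla U(x_i)+\sum_{j\neq i}f(|x_i-x_j|)\frac{x_i-x_j}{|x_i-x_j|}.
\end{array}\right.
\end{equation}
Here $f$ is the repulsion between agents and $U$ is the potential of the walls. The term $F_i$ is any further force of at most linear growth in $V$. It may contain relaxation to a desired velocity, as in the social force model \cite{HM}, alignment \cite{CS}, or a bounded attraction. Our main assumption is $\int_0^1f=+\infty$: it takes infinite energy to put two agents at the same place. This covers the Coulomb, logarithmic and Lennard-Jones interactions.

Let $t_i^0,t_i^1\in[0,+\infty]$ be the entrance times for the uncontrolled system \eqref{eq:sys}. We prove that \eqref{eq:DMR} is replaced by
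\begin{equation}\label{eq:new}
\min_i t^0_i+\min_j t^1_j,
\end{equation}
whenever this number is finite. The result holds for all data in boxes and rational polygons, and for almost all data in smooth or polyhedral rooms illuminated by $\omega$, convex ones for instance. Thus a single agent visiting $\omega$ is enough to control the whole crowd exactly. The repulsion may be arbitrarily weak and of arbitrarily short range, so \eqref{eq:new} is not a perturbation of \eqref{eq:DMR}. In the proof, the first agent to enter $\omega$ is thrown at high speed. It grazes another agent and comes back by bouncing on the walls, and two such throws send the other agent into $\omega$.

Singular kernels have been used for control before. Dorsz and Glass \cite{DG} for point vortices, and Mertz, Nersesyan and Rissel \cite{MNR} for general first-order systems, steer all particles through one of them. That particle is actuated everywhere in space, and hence during each encounter. The same is true of the forced particle in the second-order chains of \cite{Sar}. Our encounters take place outside $\omega$, in free flight. The use of particles as projectiles appears in the work of Eckmann and Jacquet \cite{EJ}, where the particles drive rotating scatterers and do not interact with each other.

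\begin{remark}
Our results concern point agents with inertia, and the speeds in our construction are unbounded as $T$ approaches the infimum time. We claim nothing for first-order models, for agents of positive size, or for mean-field limits.
\end{remark}

Sec.~\ref{sec:main} contains the assumptions and the statements, and Sec.~\ref{sec:proofs} the proofs. Sec.~\ref{sec:algo} summarizes the construction and gives an example.

\section{Main results}\label{sec:main}

Let $n,d\geqslant2$. The room $\Omega\subset\R^d$ is a bounded connected open set lying on one side of its boundary, which is smooth or polyhedral. A boundary point is \emph{regular} if $\partial\Omega$ is smooth near it. We set $\delta(x):=\operatorname{dist}(x,\partial\Omega)$. The control set $\omega\subset\Omega$ is nonempty, open and connected.

A configuration $X\in\Omega^n$ is \emph{disjoint} if its points are distinct. We denote by $\St$ the set of states $Z=(X,V)$ with $X$ disjoint. A state \emph{meets} a set if at least one $x_i$ belongs to it. A \emph{barrier} is a locally Lipschitz nonincreasing function $h:(0,\infty)\to[0,\infty)$ with $\int_0^1h=+\infty$. Since $\Omega$ is bounded, we may assume that barriers vanish for large arguments.

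\begin{cond}[Forces]\label{c:forces}\leavevmode
\begin{itemize}
\item[(i)] The function $f$ is a barrier.
\item[(ii)] The function $U:\Omega\to[0,\infty)$ has a locally Lipschitz gradient and tends to $+\infty$ at $\partial\Omega$. Near each regular boundary point, $\nabla U+h(\delta)\nabla\delta$ is bounded for some barrier $h$.
\item[(iii)] Each $F_i$ is locally Lipschitz on $\St$, and $|F_i(X,V)|\leqslant C(1+|V|)$.
\end{itemize}
\end{cond}
In a polygon, for instance, $U$ can be the sum of the inverse distances to the sides.

\begin{cond}[Carath\'eodory condition]\label{c:car}
The control $\one u$ is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$.
\end{cond}

Both conditions are in force unless stated otherwise. Set $W(r):=\int_r^\infty f$ and
\[
H:=\tfrac12|V|^2+\sum_iU(x_i)+\sum_{i<j}W(|x_i-x_j|).
\]
Along solutions, $\dot H=\sum_iv_i\cdot(F_i+\one u(x_i,t))$, hence
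\begin{equation}\label{eq:energy}
\Big|\frac{d}{dt}\sqrt{1+H}\Big|\leqslant C\big(\sqrt{1+H}+\|\one u\|_\infty\big).
\end{equation}
The sublevel sets of $H$ are compact in $\St$, so System \eqref{eq:sys} has unique global solutions in both time directions. We denote by $\Phi_t$ its flow for $u=0$. Given $Z^0,Z^1\in\St$, we define
\[
\left\{\begin{array}{l}
t^0:=\inf\{t\geqslant0:\Phi_t(Z^0)\text{ meets }\omega\},\\
t^1:=\inf\{t\geqslant0:\Phi_{-t}(Z^1)\text{ meets }\omega\},\\
\overline t^1:=\inf\{t\geqslant0:\Phi_{-t}(Z^1)\text{ meets }\overline\omega\}.
\end{array}\right.
\]
The number \eqref{eq:new} is $t^0+t^1$.

A \emph{ray} is a billiard path in $\overline\Omega$ with constant nonzero speed. We require its reflections to be specular, transversal, located at regular points, and finite in number in bounded time. A ray with both ends in $\Omega$ persists under small changes of its initial data. It varies continuously with them, and so does its velocity outside the reflection times.

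\begin{definition}
A \emph{loop} at the point $x_j$ of a disjoint configuration $X$ is a ray $\gamma:[-L,L']\to\overline\Omega$ of unit speed, with $L,L'>0$, such that
\[
\gamma(-L),\gamma(L')\in\omega,\qquad\gamma(0)=x_j,\qquad\gamma(s)\notin\{x_1,\dots,x_n\}\ \text{ for }s\neq0.
\]
The configuration $X$, and any state $(X,V)$, is \emph{exposed} if there is a loop at each $x_j\notin\omega$.
\end{definition}

\begin{cond}[Geometric condition]\label{c:geo}\leavevmode
\begin{itemize}
\item[(i)] The times $t^0$ and $t^1$ are finite.
\item[(ii)] For $l=0,1$, the state $\Phi_t(Z^l)$ is exposed for a dense set of times $t\in\R$.
\end{itemize}
\end{cond}
If Item (i) fails, only an uncontrolled trajectory can join $Z^0$ to $Z^1$. Item (ii) is often automatic. Recall that a polygon, convex or not, is \emph{rational} if the angle between any two of its sides is a rational multiple of $\pi$.

\begin{proposition}\label{p:geo}\leavevmode
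\begin{itemize}
\item[(a)] If $\Omega$ is a rectangular box in $\R^d$ or a rational polygon, every state is exposed. Item (ii) of Condition \ref{c:geo} then always holds.
\item[(b)] Assume that almost every point of $\Omega$ lies on a ray issued from $\omega$, as is the case when $\Omega$ is convex. Then almost every state is exposed, and Item (ii) holds for almost every $(Z^0,Z^1)$.
\end{itemize}
\end{proposition}

Our main result is the following.

\begin{theorem}\label{th:exact}
Let $Z^0,Z^1\in\St$ satisfy the Geometric Condition \ref{c:geo}. Then $t^0+t^1$ is the infimum time for exact control of System \eqref{eq:sys}. More precisely:
\begin{itemize}
\item[(i)] If $T>t^0+t^1$, some control steers $Z^0$ exactly to $Z^1$ at time $T$.
\item[(ii)] If $\min\{t^0,t^1\}<T\leqslant t^0+t^1$, no control does so.
\item[(iii)] Such a control exists for at most one $T\in[0,\min\{t^0,t^1\}]$, and then $Z^1=\Phi_T(Z^0)$.
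\end{itemize}
\end{theorem}

Here each agent is sent to its own target. If the agents are identical, relabeling $Z^1$ does not change $t^1$. So, in contrast with \eqref{eq:DMR}, indistinguishability does not reduce the infimum time.

The system is \emph{approximately controllable} from $Z^0$ to $Z^1$ at time $T$ if $Z^1$ is a limit of states reachable from $Z^0$ at time $T$. As in \cite{DMR}, trajectories tangent to $\partial\omega$ can make the two infimum times differ.

\begin{theorem}\label{th:approx}
Let $Z^0,Z^1\in\St$ satisfy the Geometric Condition \ref{c:geo}. Then approximate controllability from $Z^0$ to $Z^1$:
\begin{itemize}
\item[(i)] holds at each time $T>t^0+\overline t^1$;
\item[(ii)] fails at each time $T\in(t^0,t^0+\overline t^1)$;
\item[(iii)] holds for at most one time $T\in[0,t^0]$.
\end{itemize}
\end{theorem}

Both theorems rest on a small-time result. It also shows that the force needed has the same order in $T$ as if all agents were actuated everywhere.

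\begin{theorem}\label{th:small}
Let $Z^0=(X^0,V^0)$ and $Z^1=(X^1,V^1)$ be exposed states that meet $\omega$. Then $Z^0$ can be steered exactly to $Z^1$ in any time $T>0$. Let $\mathcal C(T)$ be the infimum of $\|\one u\|_\infty$ over the controls doing so. If $X^0\neq X^1$, there are $c,C>0$, depending on the system and the data, such that
\[
c\,T^{-2}\leqslant\mathcal C(T)\leqslant C\,T^{-2}\qquad\text{for all small }T.
\]
\end{theorem}

Finally, the assumption $\int_0^1f=+\infty$ is sharp, already for two agents.

\begin{theorem}\label{th:sharp}
Let $n=2$, let $\omega$ not be dense in $\Omega$, and let $|F_i|\leqslant C(1+|v_i|)$. Replace Condition \ref{c:forces}(i) by the assumption that $f\geqslant0$ is locally Lipschitz, nonincreasing and integrable. Then there are $T_*>0$ and two nonempty open sets of states meeting $\omega$ with the following property: whatever the control, no solution with values in $\St$ goes from the first set to the second in a time $T\leqslant T_*$.
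\end{theorem}

\begin{remark}
The walls are needed too. Take $\Omega=\R^d$, $U=0$, $F_i=0$ and $\omega$ convex. The function $\varphi:=\operatorname{dist}(\cdot,\omega)^2$ is convex and its gradient vanishes in $\omega$. Since $(\nabla\varphi(x_i)-\nabla\varphi(x_j))\cdot(x_i-x_j)\geqslant0$, the sum $\sum_i\varphi(x_i(t))$ is convex in $t$ for every control. A crowd at rest with an agent outside $\overline\omega$ can therefore never be gathered in $\omega$.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Fast motions}

For $\lambda\geqslant1$, set $s:=\lambda t$ and $\one u(x,t)=\lambda^2a(x,s)$. With primes for derivatives in $s$, System \eqref{eq:sys} becomes
\begin{equation}\label{eq:fast}
x_i''=\lambda^{-2}G_i(X,\lambda X')+a(x_i,s),
\end{equation}
with state $(X,X')=(X,V/\lambda)$. Suppose that $(X,X')(0)$ lies in a given compact subset of $\St$ and that $\|a\|_\infty\leqslant A$. By \eqref{eq:energy}, $\sqrt{1+H}=O(\lambda)$ on any fixed interval $0\leqslant s\leqslant S$. On this interval we thus have
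\begin{equation}\label{eq:speed}
|X'|\leqslant M\qquad\text{and}\qquad\lambda^{-2}F_i=O(1/\lambda),
\end{equation}
with $M$ independent of $\lambda$.

\begin{definition}
For $P,Q\in\St$, we write $P\fast Q$ if there are $S,A>0$ with the following property. For all sequences $\lambda_k\to\infty$ and $P_k\to P$, there are controls $a_k$ with $\|a_k\|_\infty\leqslant A$ such that the solution to \eqref{eq:fast} with $\lambda=\lambda_k$, $a=a_k$ and initial state $P_k$ has, at time $S$, a state converging to $Q$.
\end{definition}

The relation $\fast$ is transitive. We will show that it contains two kinds of elementary moves. We start with the limit of a steep repulsion. The argument is the classical one for penalized elastic bounces, see \cite{BP}.

\begin{lemma}\label{l:bounce}
Let $h$ be a barrier, and consider one of the following cases:
\begin{itemize}
\item[(a)] $O=\R^d\setminus\{0\}$ and $\sigma(y)=|y|$.
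\item[(b)] $O=\Omega\cap B$ and $\sigma=\delta$, where $B$ is a ball centered at a regular boundary point, so small that $\delta$ is smooth on $\overline O$.
\end{itemize}
Let $\lambda_k\to\infty$, let $g_k\to0$ uniformly, and let $y_k:[s_1,s_2]\to O$ satisfy
\[
y_k''=\lambda_k^{-2}h(\sigma(y_k))\nabla\sigma(y_k)+g_k,\qquad(y_k,y_k')(s_1)\to(y^0,\xi),
\]
with $y^0\in O$ and $\xi\neq0$. In case (b), assume that $(y^0,\xi)$ generates a ray on $[s_1,s_2]$.

Then, along a subsequence, $y_k$ converges uniformly to a path $y$, and $y_k'(s)\to y'(s)$ whenever $\sigma(y(s))>0$. In case (a), $y$ has constant speed $|\xi|$ and is straight, except possibly for one corner at the origin. In case (b), $y$ is the ray, and the whole sequence converges.
\end{lemma}

\begin{proof}
Let $\Psi(r):=\int_r^\infty h$ and $E_k:=\frac12|y_k'|^2+\lambda_k^{-2}\Psi(\sigma(y_k))$. Since $|E_k'|\leqslant|g_k|\sqrt{2E_k}$, we have $E_k\to\frac12|\xi|^2$ uniformly, and $y_k'$ is bounded.

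Let $m_k:=\lambda_k^{-2}h(\sigma(y_k))\geqslant0$. In both cases $|\nabla\sigma|=1$ and the Hessian of $\sigma$ is bounded from below. Hence $(\sigma(y_k))''\geqslant m_k-C$, and integration gives $\int m_k\leqslant C$. The functions $y_k'$ thus have uniformly bounded variation. By Helly's theorem, a subsequence of them converges pointwise to a function of bounded variation, and $y_k\to y$ uniformly.

As $h$ is nonincreasing, $\Psi(r)\leqslant\eta h(r)+\Psi(\eta)$ for all $r,\eta>0$. Therefore
\[
\limsup_k\int\lambda_k^{-2}\Psi(\sigma(y_k))\,ds\leqslant C\eta\qquad\text{for each }\eta>0.
\]
It follows that $|y'|=|\xi|$ almost everywhere. So $y$ has one-sided derivatives of norm $|\xi|$ at every time. Near a time at which $\sigma(y)>0$, we have $y_k''\to0$ uniformly, so $y$ is affine there and $y_k'\to y'$.

In case (a), if $y$ reaches the origin before $s_2$, it leaves at once along a half-line and never returns.

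In case (b), let $y$ reach the wall transversally at a time $s<s_2$, and let $\tau$ be a unit tangent vector at $y(s)$. On $[s-\eta,s+\eta]$ we have $|\tau\cdot\nabla\sigma(y_k)|\leqslant C\eta+o(1)$. The variation of $\tau\cdot y_k'$ on this interval is then at most $C\eta+o(1)$. Hence the tangential velocity of $y$ does not jump. The speed does not jump either, and $y$ stays in $\overline\Omega$, so the reflection is specular. By induction on the reflections, $y$ is the ray. The limit being unique, the whole sequence converges.
\end{proof}

\begin{definition}
A \emph{maneuver} is a continuous path $Y=(y_1,\dots,y_n):[0,S]\to\overline\Omega^n$, with $Y(0),Y(S)\in\Omega^n$, such that:
\begin{itemize}
\item $y_i(s)\neq y_j(s)$ for all $s$ and all $i\neq j$;
\item each $y_i$ is smooth with values in $\Omega$, except for finitely many transversal specular reflections at regular boundary points;
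\item there is a compact set $K\subset\omega$ such that the acceleration $\alpha_i$ of $y_i$, set to zero at reflection times, vanishes whenever $y_i\notin K$.
\end{itemize}
\end{definition}

Given a maneuver, choose $r>0$ such that $|y_i-y_j|>3r$ for $i\neq j$ and $\operatorname{dist}(K,\R^d\setminus\omega)>3r$. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $B_r(0)$ and to $0$ outside $B_{2r}(0)$. The control
\[
a^Y(x,s):=\sum_i\chi(x-y_i(s))\,\alpha_i(s)
\]
is supported in $\omega$, and $a^Y(x,s)=\alpha_i(s)$ whenever $|x-y_i(s)|<r$.

\begin{lemma}\label{l:man}
Let $Y$ be a maneuver. Let $X_k$ solve \eqref{eq:fast} with $\lambda_k\to\infty$, with initial states converging to $(Y,Y')(0)$, and with controls converging uniformly to $a^Y$. Then $(X_k,X_k')(S)\to(Y,Y')(S)$. In particular, $(Y,Y')(0)\fast(Y,Y')(S)$.
\end{lemma}

\begin{proof}
Let $M$ bound $|Y'|$ and all the $|X_k'|$. Divide $[0,S]$ into intervals of length at most $\ell$ whose endpoints are not reflection times. We take $\ell<r/(4M)$, and so small that the ball of radius $4M\ell$ around each reflection point misses $K$ and is suitable for Condition \ref{c:forces}(ii) and Lemma \ref{l:bounce}(b).

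Assume that the states converge at the left endpoint of one of these intervals. For large $k$, the speed bound gives $|x_{k,i}-y_i|<r$ on the whole interval. The agents thus stay at mutual distances at least $r$, and by \eqref{eq:speed}
\[
x_{k,i}''=\alpha_i-\lambda_k^{-2}\nabla U(x_{k,i})+o(1)\qquad\text{uniformly}.
\]
If $y_i$ has no reflection in the interval, then $\lambda_k^{-2}\nabla U\to0$ uniformly near its range, so $x_{k,i}\to y_i$ in $C^1$. Otherwise $\alpha_i=0$, the path $x_{k,i}$ stays in one of the balls above, and Lemma \ref{l:bounce}(b) applies. In both cases the states converge at the right endpoint, and we conclude by induction.
\end{proof}

The second kind of move is an elastic collision with a prescribed outcome.

\begin{definition}
A \emph{shot} is a continuous path $Y:[0,S]\to\overline\Omega^n$, with $Y(0),Y(S)\in\Omega^n$, for which there is $s_*\in(0,S)$ such that, up to relabeling:
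\begin{itemize}
\item $y_1(0)\in\omega$, and $y_3,\dots,y_n$ are constant;
\item on each of $[0,s_*]$ and $[s_*,S]$, $y_1$ is a ray, and $y_2$ is a ray or is constant;
\item $y_1(s_*)=y_2(s_*)\in\Omega$, and there is no other coincidence of two agents;
\item at time $s_*$, the velocities of $y_1,y_2$ jump from $(\xi_1,\xi_2)$ to $(\xi_1-p,\xi_2+p)$, where
\begin{equation}\label{eq:elastic}
p\neq0,\qquad|w-2p|=|w|,\qquad w:=\xi_1-\xi_2.
\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}\label{l:shot}
If $Y$ is a shot, then $(Y,Y')(0)\fast(Y,Y')(S)$.
\end{lemma}

The impact parameter that produces $p$ can be far smaller than the errors in Lemma \ref{l:man}. For $f(r)=1/r$, it is exponentially small in $\lambda^2$. We therefore find it by a degree argument. The degree used is in essence the one introduced by Knauf \cite{Kn} in potential scattering.

\begin{proof}
Let $\lambda_k\to\infty$ and $P_k\to(Y,Y')(0)$. Let $M$ bound $|Y'|$, as well as the speeds on $[0,S]$ of all solutions issued from the $P_k$ with $\|a\|_\infty\leqslant1$.

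\textbf{Step 1: a family of controls.} Choose $0<\rho<\min\{s_*/2,S-s_*\}$ such that the closed balls of radius $4M\rho$ centered at $y_2(s_*),y_3,\dots,y_n$ are disjoint and contained in $\Omega$. Set
\[
s_\pm:=s_*\pm\rho,\qquad D:=\{b\in w^\perp:|b|\leqslant\beta\},
\]
where $\beta\in(0,M\rho)$ is small. For $b\in D$, let $\gamma^b$ be the ray on $[0,s_*]$ that ends at $y_1(s_*)+b$ with velocity $\xi_1$. Take $s_0\in(0,s_*/2)$ with $y_1([0,s_0])\subset\omega$, and a smooth function $\zeta$ equal to $0$ near $0$ and to $1$ on $[s_0,\infty)$. Let $Y^b$ be obtained from $Y|_{[0,s_-]}$ by replacing $y_1$ with $y_1+\zeta\,(\gamma^b-y_1)$.

For $\beta$ small enough, all the $Y^b$ are maneuvers with the initial state of $Y$, and the same $K,r,\chi$ can be used for all of them. The controls $a^{Y^b}$ vanish for $s\geqslant s_0$, are bounded by $1$, and depend continuously on $b$ in the uniform norm. We extend them by zero to $[0,S]$.

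Let $X_k^b$ be the solution issued from $P_k$ with control $a^{Y^b}$. It is continuous in $b$. Applying Lemma \ref{l:man} along convergent sequences $b_k$, we see that its state at time $s_-$ converges to that of $Y^b$, uniformly in $b\in D$.

For large $k$, the agents then stay in the balls above during $[s_-,s_+]$. On this interval, uniformly in $b$,
\begin{equation}\label{eq:rest}
(x_1+x_2)''\to0\qquad\text{and}\qquad x_i''\to0\quad(i\geqslant3).
\end{equation}
The difference $z:=x_1-x_2$ satisfies
\begin{equation}\label{eq:rel}
z''=2\lambda_k^{-2}f(|z|)\frac z{|z|}+g_k^b(s),\qquad(z,z')(s_-)=(b-\rho w,w)+\eta_k^b.
\end{equation}
Here $g_k^b(s)$ and $\eta_k^b$ are continuous in $(b,s)$ and tend to zero uniformly.

\textbf{Step 2: the outgoing direction.} For $\theta\in[0,1]$, let $z_k^{b,\theta}$ solve \eqref{eq:rel} with $g_k^b,\eta_k^b$ replaced by $\theta g_k^b,\theta\eta_k^b$. Its energy is bounded and $W(0^+)=+\infty$. So it avoids the origin, is defined on $[s_-,s_+]$, and is continuous in $(b,\theta)$.

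We apply Lemma \ref{l:bounce}(a) along arbitrary sequences $(b_k,\theta_k)$ with $b_k\to b$. The limit path can be at the origin only at time $s_*$, and only if $b=0$. By compactness, $|(z_k^{b,\theta})'(s_+)|\to|w|$ uniformly in $(b,\theta)$. For large $k$ we can thus define
\[
\Sigma_k^\theta:D\to\Sp,\qquad\Sigma_k^\theta(b):=\frac{(z_k^{b,\theta})'(s_+)}{|(z_k^{b,\theta})'(s_+)|}.
\]
For the same reason, $\Sigma_k^\theta(b)\to e:=w/|w|$ uniformly for $|b|=\beta$ and $\theta\in[0,1]$. By \eqref{eq:elastic}, $e^+:=(w-2p)/|w|$ is a unit vector different from $e$. Hence, for large $k$, the Brouwer degree of $\Sigma_k^\theta$ at $e^+$ is defined and independent of $\theta$.

We compute it for $\theta=0$, where the force is central. Then $z=\mu(s)e+\kappa(s)b$, where $\mu$ and $\kappa$ solve the linear equation $q''=2\lambda_k^{-2}f(|z|)|z|^{-1}q$, and $\kappa(s_-)=1$, $\kappa'(s_-)=0$. The coefficient of this equation is nonnegative, so $\kappa'\geqslant0$. By symmetry, $\mu$ and $\kappa$ depend on $b$ only through $|b|$. Therefore
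\begin{equation}\label{eq:angle}
\Sigma_k^0(b)=\cos\vartheta_k(|b|)\,e+\sin\vartheta_k(|b|)\,\frac b{|b|},
\end{equation}
with $\vartheta_k:[0,\beta]\to[0,\pi]$ continuous and $\vartheta_k(\beta)\to0$. For $b=0$, the path $z$ stays on the half-line $(-\infty,0)e$. Lemma \ref{l:bounce}(a) then gives $\vartheta_k(0)=\pi$ for large $k$.

In \eqref{eq:angle}, interpolate linearly between $\vartheta_k(|b|)$ and $\pi(1-|b|/\beta)$. This homotopy is continuous at $b=0$, and it avoids $e^+$ on $\partial D$ for large $k$. It ends with a homeomorphism from the interior of $D$ onto $\Sp\setminus\{e\}$. The degree is thus $\pm1$, and there is $b_k\in D$ such that
\begin{equation}\label{eq:aim}
\Sigma_k^1(b_k)=e^+.
\end{equation}

\textbf{Step 3: conclusion.} We use the control $a^{Y^{b_k}}$. By Lemma \ref{l:bounce}(a) and \eqref{eq:aim}, every subsequential limit of $z_k^{b_k,1}$ has initial velocity $w$ and final velocity $w-2p\neq w$. It must have a corner at the origin. Hence $b_k\to0$, and the limit is $y_1-y_2$. Together with \eqref{eq:rest}, this shows that the state at time $s_+$ converges to $(Y,Y')(s_+)$. On $[s_+,S]$, the path $Y$ is a maneuver with zero control, and Lemma \ref{l:man} ends the proof.
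\end{proof}

\subsection{Minimal time for exact controllability}

We first show that one agent can bring all the others into $\omega$.

\begin{proposition}\label{p:gather}
Let $X$ be an exposed configuration with at least one agent in $\omega$, and let $X^*\in\omega^n$ be disjoint. Then $(X,0)\fast(X^*,0)$.
\end{proposition}

\begin{proof}
By Lemmas \ref{l:man} and \ref{l:shot}, it is enough to join the two states by finitely many maneuvers and shots.

Since $d\geqslant2$, the set $\omega$ remains connected after removing finitely many points. Consequently, the disjoint configurations in $\omega^m$ form a connected open set, for every $m$. So, when the agents outside $\omega$ are at rest, a maneuver can give those in $\omega$ any distinct positions in $\omega$ and any velocities. We call this a \emph{rearrangement}.

We argue by induction on the number of agents outside $\omega$. Suppose that they are all at rest at their original positions, that agent $1$ is in $\omega$, and that agent $2$ is at $x\notin\omega$. We bring agent $2$ into $\omega$ without moving any other agent that is outside $\omega$.

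\textbf{Step 1: two loops.} Let $\gamma:[-L,L']\to\overline\Omega$ be a loop at $x$, and $e:=\gamma'(0)$. For a unit vector $\tilde e\neq e$ close to $e$, the ray $\tilde\gamma$ on $[-L,L']$ with $(\tilde\gamma,\tilde\gamma')(0)=(x,\tilde e)$ is a loop too. Since $e^\perp+\tilde e^\perp=\R^d$, we can write
\[
e=q+\tilde q,\qquad q\perp e,\qquad\tilde q\perp\tilde e.
\]
Both $q$ and $\tilde q$ are nonzero, because $e$ is orthogonal neither to $e$ nor to $\tilde e$.

The two loops are finite unions of segments. By a rearrangement, we give agent $1$ the state $(\gamma,\gamma')(-L)$, and we put the other agents of $\omega$ at rest away from both loops.

For $|w|$ close to $1$ and small $\nu\in\R^d$, set
\begin{equation}\label{eq:impulse}
\mathsf p(w,\nu):=\frac12\Big(w-|w|\frac{w-2\nu}{|w-2\nu|}\Big)=\nu-\frac{\nu\cdot w}{|w|^2}\,w+O(|\nu|^2).
\end{equation}
This vector satisfies $|w-2\mathsf p(w,\nu)|=|w|$.

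\textbf{Step 2: two grazing shots.} Let $\varepsilon>0$ be small. We perform four moves.
\begin{enumerate}
\item Agent $1$ follows $\gamma$ and hits agent $2$ with the impulse $p:=\mathsf p(e,\varepsilon q)=\varepsilon q+o(\varepsilon)$. It then follows its new ray for a time $L'$. It ends in $\omega$, in a state close to $(\gamma,\gamma')(L')$.
\item Consider the ray of duration $L$ that ends at $x+(L'+1+L)p$ with velocity $\tilde e$. Its initial state is close to $(\tilde\gamma,\tilde\gamma')(-L)$. In one unit of time, agent $1$ is brought to that state inside $\omega$.
\item Agent $1$ follows this ray, at the end of which it finds agent $2$. It hits it with the impulse $\tilde p:=\mathsf p(\tilde e-p,\varepsilon\tilde q)=\varepsilon\tilde q+o(\varepsilon)$. After a further time $L'$, it is in $\omega$, in a state close to $(\tilde\gamma,\tilde\gamma')(L')$.
\item In one unit of time, agent $1$ is brought to rest, inside $\omega$, at a fixed unoccupied point that is not on $\gamma$.
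\end{enumerate}
For moves 2 and 4, we fix smooth paths in $\omega$ that join the limit states as $\varepsilon\to0$ and avoid the resting agents. We then correct their end states by adding cubic polynomials, which tend to zero with $\varepsilon$.

As $\varepsilon\to0$, the whole motion converges uniformly to one in which agent $2$ rests at $x$, and in which the only coincidences are those of agents $1$ and $2$ at the two collision times. In fixed neighborhoods of these times, the relative position of the two agents is affine on each side, with speed close to $1$. So no other coincidence occurs for small $\varepsilon$. Moves 1 and 3 are therefore shots, and moves 2 and 4 are maneuvers.

\textbf{Step 3: return of agent $2$.} All agents are now at rest, except agent $2$. It is at $x+O(\varepsilon)$, with velocity
\[
p+\tilde p=\varepsilon\,(e+o(1)).
\]
During a time $L'/\varepsilon$ it follows a ray which, after the linear change of time, converges uniformly to $\gamma|_{[0,L']}$. Fix $\varepsilon$ small enough. Then agent $2$ meets no other agent and ends in $\omega$, so this is a maneuver. A rearrangement stops it.

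When all agents are in $\omega$, a last rearrangement leads to $(X^*,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:small}]
\textbf{Step 1: all agents in $\omega$.} Any smooth path $X(t)$ of disjoint configurations in $\omega^n$, defined on a compact interval, solves System \eqref{eq:sys} with the control
\begin{equation}\label{eq:track}
u(x,t):=\sum_i\chi(x-x_i(t))\big(\ddot x_i(t)-G_i(X(t),\dot X(t))\big).
\end{equation}
Here $\chi$ is a cutoff with $\chi(0)=1$ and sufficiently small support. Hence two states with all agents in $\omega$ can be joined exactly in any positive time.

\textbf{Step 2: exact controllability.} Fix a disjoint $X^*\in\omega^n$, and let $\lambda_k\to\infty$. We have $(X^0,V^0/\lambda_k)\to(X^0,0)$. By Proposition \ref{p:gather}, $Z^0$ is steered in a time $S_0/\lambda_k$ to a state $Z_k^0$ whose rescaled version tends to $(X^*,0)$.

Reversing time and velocities in \eqref{eq:sys} only replaces $F_i(X,V)$ by $F_i(X,-V)$, and this preserves Condition \ref{c:forces}. We apply Proposition \ref{p:gather} to the reversed system. It gives a state $Z_k^1$, whose rescaled version also tends to $(X^*,0)$, and which is steered \emph{exactly} to $Z^1$ in a time $S_1/\lambda_k$. Both controls are bounded by $A\lambda_k^2$, and $S_0,S_1,A$ do not depend on the sequence $\lambda_k$.

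Given $T>0$, take $k$ so large that $(S_0+S_1)/\lambda_k<T$ and that all agents of $Z_k^0$ and $Z_k^1$ are in $\omega$. Step 1 joins $Z_k^0$ to $Z_k^1$ in the remaining time. The resulting control satisfies Condition \ref{c:car}.

\textbf{Step 3: the cost.} Let $T_k\to0$ and choose $\lambda_k:=(S_0+S_1+1)/T_k$. The remaining time is then $1$ in the variable $s$. Join the rescaled states by cubic interpolation. The interpolant tends to the constant $X^*$ in $C^2$, so the control \eqref{eq:track} is $o(\lambda_k^2)$. Thus $\limsup_kT_k^2\,\mathcal C(T_k)\leqslant A(S_0+S_1+1)^2$, which gives the upper bound.

Conversely, for $T\leqslant1$, \eqref{eq:energy} gives $|V|\leqslant C(1+T\|\one u\|_\infty)$ on $[0,T]$. Hence $|X^1-X^0|\leqslant CT+CT^2\|\one u\|_\infty$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
\textbf{Item (i):} The set of times at which a trajectory meets $\omega$ is open. By Condition \ref{c:geo}, there are thus $\tau^0,\tau^1\geqslant0$, arbitrarily close to $t^0,t^1$, such that $\Phi_{\tau^0}(Z^0)$ and $\Phi_{-\tau^1}(Z^1)$ are exposed and meet $\omega$. Choose them with $\tau^0+\tau^1<T$. We take $u=0$ on $[0,\tau^0]$ and on $[T-\tau^1,T]$, and use Theorem \ref{th:small} in between.

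\textbf{Item (ii):} This argument does not use Condition \ref{c:geo} and allows $t^0$ or $t^1$ to be infinite. Let a solution go from $Z^0$ to $Z^1$ in a time $0<T\leqslant t^0+t^1$. Let $N\subset[0,T]$ be the set of times at which it meets $\omega$.

The free trajectory of $Z^0$ solves the controlled system up to time $t^0$. By uniqueness, $N$ contains no time smaller than $t^0$. In the same way, backward in time, $N$ contains no time larger than $T-t^1$. So $N$ has at most one point. Being open in $[0,T]$, it is empty. The solution is therefore a free trajectory that does not meet $\omega$, and $T\leqslant\min\{t^0,t^1\}$.

\textbf{Item (iii):} For $T\leqslant t^0$, the only reachable state is $\Phi_T(Z^0)$. If it equals $Z^1$ for two such times, the free trajectory is periodic with a period at most $t^0$. It then never meets $\omega$, which contradicts $t^0<\infty$.
\end{proof}

\subsection{Minimal time for approximate controllability}

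\begin{proof}[Proof of Theorem \ref{th:approx}]
\textbf{Item (i):} Some agent $i$ of $\Phi_{-\overline t^1}(Z^1)$ lies in $\overline\omega$. Choose nonnegative times $t_m\to\overline t^1$ such that $\Phi_{-t_m}(Z^1)$ is exposed, and fix a loop at each of its agents outside $\omega$. These loops have empty interior. So we can displace agent $i$, by a distance tending to zero, to an unoccupied point of $\omega$ lying on none of them.

The resulting state $Z_m$ is exposed and meets $\omega$, and $\Phi_{t_m}(Z_m)\to Z^1$. For large $m$ we have $T-t_m>t^0$. As in the proof of Theorem \ref{th:exact}(i), we steer $Z^0$ to $Z_m$ at time $T-t_m$. We then set $u=0$.

\textbf{Item (ii):} Let $T>t^0$, and let $Z_m^1\to Z^1$ be reachable at time $T$. By the proof of Theorem \ref{th:exact}(ii), the backward entrance time of $Z_m^1$ is smaller than $T-t^0$. So $\Phi_{-t_m}(Z_m^1)$ meets $\omega$ for some $t_m\in[0,T-t^0]$. Along a subsequence $t_m\to t$, and $\Phi_{-t}(Z^1)$ meets $\overline\omega$. Hence $T\geqslant t^0+\overline t^1$.

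\textbf{Item (iii)} follows from the proof of Theorem \ref{th:exact}(iii).
\end{proof}

\subsection{The geometric condition}

We use two classical facts on billiards.
\begin{itemize}
\item In a bounded domain with piecewise smooth boundary, the billiard flow is defined for all times at almost every $(x,e)\in\Omega\times\Sp$, and it preserves the measure $dx\,de$ \cite[Ch.~6]{CFS}.
\item In a rational polygon, for all but countably many directions, every forward trajectory that avoids the vertices is dense \cite[Sec.~1]{MT}.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{p:geo}]
\textbf{Item (a):} Fix $X$ and $j$, and unfold the trajectories through $x_j$ into straight lines. Only countably many directions lead to one of $x_1,\dots,x_n$ at a nonzero time. The directions leading to a non-regular boundary point form a null set. For almost every direction, both half-trajectories are dense: this follows from Kronecker's theorem in a box, and from the second fact above in a rational polygon. Almost every direction therefore gives a loop at $x_j$.

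\textbf{Item (b):} Among the pairs $(x,e)$ whose ray $\gamma$ is defined for all times, we discard three null sets.
\begin{itemize}
\item Those for which $\gamma$ meets $\omega$ at a negative time but at no positive time. They form a null set by Poincar\'e's recurrence theorem applied to $\omega\times\Sp$.
\item Those for which $\gamma$ passes through $x$ with a direction other than $\pm e$. Each ray has only countably many crossings of non-parallel segments. This set is thus null, by invariance of the measure and Fubini's theorem.
\item Those for which $\gamma$ passes through $x$ with direction $-e$, at some time $s$. Then $\gamma(s-\cdot)=\gamma$, so $\gamma$ hits the wall orthogonally at time $s/2$. Such pairs lie in countably many smooth images of manifolds of dimension $d<2d-1$.
\end{itemize}
For almost every $x\in\Omega\setminus\omega$, the directions whose backward ray meets $\omega$ form a nonempty open set. By Fubini's theorem, for almost every such $x$, one of these directions gives a ray that is defined for all times and has not been discarded. This ray meets $\omega$ in both time directions. Either it never returns to $x$, or it is periodic and returns to $x$ only after full periods, each of which contains a visit to $\omega$. In both cases, some piece of it has its ends in $\omega$ and passes through $x$ exactly once.

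This piece has measure zero, so it is a loop for almost every position of the other agents. The configurations having a loop at $x_j$ form an open set, so Fubini's theorem applies and almost every state is exposed. Finally, $\Phi_{-t}$ is locally Lipschitz and maps null sets to null sets. Hence, for almost every $Z$, the state $\Phi_t(Z)$ is exposed at all rational times.
\end{proof}

\subsection{Integrable repulsion}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Now $0\leqslant W\leqslant W(0)<\infty$. Choose a closed ball $\overline B_{4\rho}(c)\subset\Omega\setminus\omega$. Consider a solution on $[0,T]$ with
\[
x_1(0)\in\omega,\qquad|x_2(0)-c|<\rho/2,\qquad|v_2(0)|<1.
\]
We show that $x_2$ stays in $B_\rho(c)$ when $T$ is small, independently of the solution and of the control. The states with both agents in $\omega$ then form the second open set.

Let $T\leqslant\rho/4$, and let $[0,\tau]\subset[0,T]$ be the largest initial interval on which $|v_2|\leqslant2$. On it, $x_2\in B_\rho(c)$. Set $z:=x_1-x_2$, so that $|z(0)|>3\rho$. Let $J$ be a component of $\{t\in[0,\tau]:|z(t)|<2\rho\}$ on which $|z|$ takes a value at most $\rho$. On $J$, both agents are in $B_{3\rho}(c)$, so
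\[
\ddot z=2f(|z|)\frac z{|z|}+g,\qquad|g|\leqslant C(1+|\dot z|).
\]
Since $|z|=2\rho$ at the left endpoint of $J$, we have
\[
\lambda:=\max_{\overline J}|\dot z|\geqslant\rho/|J|\geqslant\rho/T.
\]
The derivative of $|\dot z|^2+4W(|z|)$ is $2g\cdot\dot z=O(\lambda^2)$. For small $T$, it follows that on $J$
\[
|\dot z|^2\geqslant\lambda^2-4W(0)-C\lambda^2T\geqslant\tfrac34\lambda^2,
\qquad
\frac{d^2}{dt^2}\frac{|z|^2}2\geqslant|\dot z|^2+z\cdot g\geqslant\tfrac12\lambda^2.
\]
If $t_*$ minimizes $|z|$ on $\overline J$, we get $|z(t)|\geqslant\lambda|t-t_*|/2$ on $J$. As $f$ is nonincreasing,
\[
\int_Jf(|z|)\,dt\leqslant\frac{4W(0)}\lambda\leqslant\frac{4W(0)}\rho\,|J|.
\]
Outside these components, $f(|z|)\leqslant f(\rho)$. Summing, we obtain $\int_0^\tau f(|z|)\,dt\leqslant CT$. Hence $|v_2|\leqslant1+CT<2$ on $[0,\tau]$ for small $T$, and so $\tau=T$.
\end{proof}

\section{Algorithm and example}\label{sec:algo}

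Under the Geometric Condition \ref{c:geo}, the proof of Theorem \ref{th:exact} amounts to the following procedure.

\begin{quote}
\textbf{Step 1:} Integrate the uncontrolled system forward from $Z^0$ and backward from $Z^1$ until an agent enters $\omega$. This gives the infimum time $t^0+t^1$.

\textbf{Step 2:} On each side, pick a slightly later exposed state that meets $\omega$. For each agent outside $\omega$, compute two loops and the impulses \eqref{eq:impulse}.

\textbf{Step 3:} For a large $\lambda$, carry out the maneuvers and shots in order, solving \eqref{eq:aim} for each shot.

\textbf{Step 4:} Join the two gathered crowds inside $\omega$ with the control \eqref{eq:track}.
\end{quote}

There are at most $4(n-1)$ shots. Each requires solving an equation in $d-1$ unknowns, and no assignment problem appears. The proof gives no explicit value of $\lambda$, and we do not study the numerical stability of Step 3.

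As an example, take $\Omega=(0,10)^2$, $\omega=(4,6)^2$, $n=10$ and $F_i=0$. Let $f(r)=\kappa\max\{0,1/r-2\}$, and let $U$ vanish at distance more than $1/2$ from the walls. Agent $1$ starts from $(2,5)$ and must end at $(7,5)$, with velocity $(1,0)$ at both times. For $i=2,\dots,10$, agent $i$ starts at rest from $(i-1,1)$ and must end at rest at $(i-1,9)$.

Here $t^0=2$ and $t^1=1$. If $\kappa=0$, nine of the ten agents never move, and the target cannot be reached. For every $\kappa>0$, Theorem \ref{th:exact} and Proposition \ref{p:geo}(a) show that it can be reached exactly at time $T$ if and only if $T>3$.

\end{document}
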